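\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A curvature growth threshold for the sequential convergence\\ of AdaGrad in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coordinatewise AdaGrad on convex functions on $\RR^n$ which attain their minimum and whose gradient has Lipschitz constant $O(R^\alpha)$ on balls of large radius $R$. The iterates converge to a minimizer if $\alpha<2/(n-1)$. If $n\geq5$ and $\alpha>2/(n-2)$, then for any given step size there are a $C^\infty$ function of this class and a starting point for which the iterates tend to infinity. In particular, the known convergence theorem for $\alpha=0$ does not extend to any positive exponent in all dimensions.
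\end{abstract}

\section{Introduction}
Let $F\colon\RR^n\to\RR$ be a differentiable convex function which attains its minimum. Traor\'e and Pauwels \cite{TP} proved that if $\nabla F$ is globally Lipschitz, then the iterates of AdaGrad \cite{DHS,MS} converge to a minimizer, with no tuning of the parameters. We ask how fast the Lipschitz constant may grow at infinity before this theorem fails for the coordinatewise algorithm.

\paragraph{Sequential convergence under local smoothness}
Some adaptive gradient methods converge on convex problems as soon as the gradient is locally Lipschitz \cite{MM}. The same was conjectured for AdaGrad in \cite[Section 4]{TP}, where an example on a bounded interval shows that the objective has to be defined on the whole space.

The closest work to ours is that of Besan\c{c}on and Le \cite{BL}. They show that, for a locally Lipschitz gradient, convergence of AdaGrad is equivalent to boundedness of its iterates. They then study $(L_0,L_1)$-smooth functions \cite{ZHSJ}, for which $\|\nabla^2F\|\leq L_0+L_1\|\nabla F\|$. On this class the scalar variant converges for every step size. The coordinatewise variant converges for small step sizes, and for every step size on a subclass. They also give a coercive convex $(L_0,L_1)$-smooth function on $\RR^3$ on which it diverges, so the conjecture is false for this variant. A divergence result in the nonconvex $(L_0,L_1)$ setting was obtained earlier in \cite{WZMC}. The $(L_0,L_1)$ condition allows the curvature to grow exponentially with $\|x\|$, and these results do not say how much growth is needed for divergence.

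\paragraph{Fej\'er monotonicity and the dimension}
The proof in \cite{TP} uses variable metric quasi-Fej\'er monotonicity \cite{CV}. Each change of the metric may enlarge the weighted distance to a minimizer. Explicit estimates bound the total enlargement by the product of the $n$ diagonal weights, which leads to constants exponential in $n$, see the appendix of \cite{LNEN}. We show that all but two of these $n$ factors can essentially be realized, indefinitely, along one run on one convex function.

\paragraph{Main result}
Suppose that $\nabla F$ is $C(1+R)^\alpha$-Lipschitz on the ball of radius $R$, for every $R$. Let $\alpha_n$ be the supremum of the exponents $\alpha$ for which this condition guarantees convergence of coordinatewise AdaGrad in dimension $n$. We prove that
\[
\frac{2}{n-1}\ \leq\ \alpha_n\ \leq\ \frac{2}{n-2}\qquad\text{for all } n\geq5 .
\]
The threshold is thus determined up to a shift of the dimension by one. The lower bound follows from a quantitative form of the argument in \cite{TP}. The upper bound is our main contribution. It shows that an arbitrarily small power of $\|x\|$ in the Hessian bound can cause divergence in high enough dimension. The construction also has a consequence in the original setting of \cite{TP}. For $n\geq5$ and a globally $L$-Lipschitz gradient, the limit of AdaGrad can lie at distance $L^{(n-2)/2-\epsilon}$ from the starting point, although a minimizer is available at a distance independent of $L$.

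\section{Technical preliminary}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\conv$ for the convex hull. The entry of a vector $x$ with label $i$ is $x[i]$, and $e_i$ is the corresponding basis vector. Balls are centered at the origin unless stated otherwise. The symbols $\Omega(\cdot)$ and $\Theta(\cdot)$ always denote positive quantities.

\subsection{Problem setting and assumptions}
\begin{defi}
For $\alpha\geq0$, the class $\mathcal F_{n,\alpha}$ consists of the differentiable convex functions $F\colon\RR^n\to\RR$ which attain their minimum and for which there is $C>0$ such that
\[
\|\nabla F(x)-\nabla F(y)\|\leq C(1+R)^\alpha\|x-y\|\qquad\text{whenever }\|x\|,\|y\|\leq R .
\]
\end{defi}
The class considered in \cite{TP} is $\mathcal F_{n,0}$. To build members of $\mathcal F_{n,\alpha}$ we use the classical smoothing by averaging, with a variable radius. Fix an even $C^\infty$ probability density $\chi$ supported in the unit ball. Given functions $f$ and $r\geq0$ on $\RR^n$, set
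\[
f^r(x)=\int f(x+r(x)z)\,\chi(z)\,dz .
\]
\begin{lem}\label{lem:smooth}
Let $f$ be convex and $\Gamma$-Lipschitz. Let $r\geq0$ be convex and $C^\infty$, with $\|\nabla r\|\leq1$. Then $f^r$ is convex, and the following hold.
\begin{enumerate}[(i)]
\item On $\{r>0\}$, $f^r$ is $C^\infty$ and $\|\nabla^2f^r\|\leq C_\chi\Gamma/r+\Gamma\|\nabla^2r\|$, where $C_\chi$ depends only on $\chi$.
\item If $f$ is $C^\infty$ and $\|\nabla^2f\|\leq H$, then $f^r$ is $C^\infty$ on $\RR^n$ and $\|\nabla^2f^r\|\leq4H+\Gamma\|\nabla^2r\|$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $\Phi(x,\theta)=\int f(x+\theta z)\chi(z)\,dz$ is convex on $\RR^{n+1}$ and even in $\theta$. It is therefore nondecreasing in $\theta\geq0$, and $f^r=\Phi(\cdot,r(\cdot))$ is convex. Where $\Phi$ is smooth, the chain rule gives $\|\nabla^2f^r\|\leq2\|\nabla^2\Phi\|+\Gamma\|\nabla^2r\|$. In case (ii), $\Phi$ is smooth and $\|\nabla^2\Phi\|\leq2H$. For (i), when $\theta>0$ each first partial derivative of $\Phi$ is a finite sum of integrals $\theta^{-n}\int\partial_if(y)\,\zeta((y-x)/\theta)\,dy$, with $\zeta(z)=\chi(z)$ or $\zeta(z)=z[i]\chi(z)$. Differentiating the kernel shows that $\Phi$ is smooth there, with $\|\nabla^2\Phi\|=O(\Gamma/\theta)$.
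\end{proof}

\subsection{Coordinatewise AdaGrad}
\begin{algo}[AdaGrad]\label{algo}
Let $x_0\in\RR^n$, $\eta>0$, $\delta>0$, and $b_0[i]=\sqrt\delta$ for all $i$. For $k\in\NN$, set $g_k=\nabla F(x_k)$ and, for every coordinate $i$,
\begin{equation}\label{eq:step}
b_{k+1}[i]=\sqrt{b_k[i]^2+g_k[i]^2},\qquad x_{k+1}[i]=x_k[i]-\eta\,\frac{g_k[i]}{b_{k+1}[i]} .
\end{equation}
\end{algo}
We call the numbers $b_k[i]$ the \emph{weights}. The algorithm in \cite{TP} is the case $\eta=1$.
\begin{rmk}\label{rmk:scale}
The sequence $(x_k/\eta)_{k\in\NN}$ is an AdaGrad sequence with parameters $\eta=\delta=1$ for the function $x\mapsto F(\eta x)/(\eta\sqrt\delta)$. This change preserves $\mathcal F_{n,\alpha}$, and only rescales the constant in a bound $\|\nabla^2F(x)\|\leq c\|x\|^\alpha$. We therefore take $\eta=\delta=1$ in all lemmas and proofs.
\end{rmk}

\section{Results}
\begin{thm}\label{thm:main}
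Fix $\eta,\delta>0$ and $\alpha\geq0$.
\begin{enumerate}[(i)]
\item If $\alpha(n-1)<2$, then for every $F\in\mathcal F_{n,\alpha}$ and every $x_0$, the iterates of Algorithm \ref{algo} converge to a minimizer of $F$.
\item If $n\geq5$ and $\alpha(n-2)>2$, then for every $c>0$ there are a convex $C^\infty$ function $F\colon\RR^n\to[0,\infty)$ with
\[
F(0)=0,\qquad\|\nabla^2F(x)\|\leq c\|x\|^\alpha\quad\text{for all }x\in\RR^n,
\]
and a point $x_0$, such that the iterates of Algorithm \ref{algo} satisfy $\|x_k\|\to\infty$ and $\limsup_kF(x_k)=\infty$.
\end{enumerate}
\end{thm}
Part (i) is proved in Section \ref{sec:conv}. For part (ii), we prescribe a sequence of gradients in Section \ref{sec:seq}, and we find a convex function which produces them in Section \ref{sec:interp}. Choosing the sequence before the function is the approach of \cite[Section 4.1]{TP} and \cite{BP}.

\subsection{Convergence below the threshold}\label{sec:conv}
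The first lemma bounds the weights by the curvature, and the second bounds the iterates by the weights. Both are variants of estimates in \cite{WWB,TP,LNEN}. We use the inequalities
\begin{equation}\label{eq:elem}
\frac{g_j[i]^2}{b_{j+1}[i]}\geq b_{j+1}[i]-b_j[i],\qquad
\frac{g_j[i]^2}{b_{j+1}[i]^2}\leq2\log\frac{b_{j+1}[i]}{b_j[i]},
\end{equation}
which follow from $g_j[i]^2=b_{j+1}[i]^2-b_j[i]^2$. Let $\beta_k=\max_ib_k[i]$.

\begin{lem}\label{lem:weights}
If $L\geq1$ and $\nabla F$ is $L$-Lipschitz on a ball containing $x_0,\dots,x_k$, then
\[
F(x_k)+\tfrac12(\beta_k-1)\leq F(x_0)+nL\log L .
\]
\end{lem}
\begin{proof}
For $j<k$, the descent lemma gives
\begin{align*}
F(x_{j+1})-F(x_j)&\leq-\sum_i\frac{g_j[i]^2}{b_{j+1}[i]}+\frac L2\sum_i\frac{g_j[i]^2}{b_{j+1}[i]^2}\\
&\leq-\frac12\sum_i\frac{g_j[i]^2}{b_{j+1}[i]}+\frac L2\sum_{i:\,b_{j+1}[i]<L}\frac{g_j[i]^2}{b_{j+1}[i]^2}.
\end{align*}
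For each $i$, the indices $j$ with $b_{j+1}[i]<L$ form an initial segment. Summing over $j$ and using \eqref{eq:elem} gives the result.
\end{proof}

\begin{lem}\label{lem:dist}
If $F$ is convex and $x^*$ is a minimizer, then for all $k\in\NN$,
\[
\|x_k-x^*\|^2\leq\beta_k^{\,n-1}\left(\|x_0-x^*\|^2+2n\log\beta_k\right).
\]
\end{lem}
\begin{proof}
Let $E_k=\sum_ib_k[i](x_k[i]-x^*[i])^2$ and $\Pi_k=\prod_ib_k[i]$. Expanding the square,
\[
E_{k+1}=\sum_ib_{k+1}[i](x_k[i]-x^*[i])^2-2\ip{g_k}{x_k-x^*}+\sum_i\frac{g_k[i]^2}{b_{k+1}[i]} .
\]
The inner product is nonnegative by convexity. We also have $b_{k+1}[i]/b_k[i]\leq\Pi_{k+1}/\Pi_k$ and $b_{k+1}[i]\leq\Pi_{k+1}$. With \eqref{eq:elem} this yields
\begin{equation}\label{eq:fejer}
\frac{E_{k+1}}{\Pi_{k+1}}\leq\frac{E_k}{\Pi_k}+2\log\frac{\Pi_{k+1}}{\Pi_k}.
\end{equation}
Hence $E_k\leq\Pi_k(E_0+2\log\Pi_k)$. It remains to divide by $\min_ib_k[i]$.
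\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Let $R_k=2+\max_{j\leq k}\|x_j\|$. Lemma \ref{lem:weights} gives $\beta_k=O(R_k^\alpha\log R_k)$. Since $\beta_k$ is nondecreasing, Lemma \ref{lem:dist} then gives $R_k^2=O(R_k^{\alpha(n-1)}\log^nR_k)$. As $\alpha(n-1)<2$, the sequence $R_k$ is bounded, and so is $\beta_k$. Thus $g_k\to0$, and the iterates have a cluster point $x^*$ which is a minimizer. We finish as in \cite{TP}. The sequence $\Pi_k$ converges, so by \eqref{eq:fejer} the sequence $E_k$ associated with $x^*$ converges. Its limit is zero, and $\|x_k-x^*\|^2\leq E_k$.
\end{proof}

\subsection{A divergent sequence}\label{sec:seq}
Let $N=n-2\geq3$. We label $N$ coordinates by $\ZZ/N\ZZ$ and call them \emph{cyclic}. The other two are labelled $t$ and $s$. In $e_m$ and $x[m]$, the integer $m$ is read modulo $N$.

The idea is to make the energy $\sum_ib[i]x[i]^2$ grow much faster than the weights. In stage $m$, many very small steps move a fixed fraction of the energy into coordinate $m$ and leave the weights almost unchanged. One large gradient then multiplies the weight of that coordinate by about $\kappa^N$, where $\kappa$ is a large constant. Since the cyclic coordinates take turns, the largest weight grows only by a factor of about $\kappa$ per stage. A short oscillation enlarges the steps before the large gradient, so that little curvature is needed to produce it. The coordinates $t$ and $s$ serve to make the large and the small gradients, respectively, compatible with convexity.

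\paragraph{Parameters}
Our function will vanish on the unit ball, so we may decrease $\alpha$ and assume $2/N<\alpha\leq1$. Set $\rho=10^{-3}\kappa^{(N-1)/2}$ and $\tau=\kappa^N$, with $\kappa$ so large that
\begin{equation}\label{eq:kappa}
\min(\kappa,\rho)\geq10^3,\qquad(\rho\sqrt\kappa)^\alpha\geq36\kappa,\qquad(\rho/3)^\alpha\geq6000 .
\end{equation}
The second inequality can be met because $\alpha N>2$. Stages are indexed by $m\geq m_0$, where $m_0\geq N$ is a large integer. Put
\[
X_m=\rho^m,\qquad\eps_m=2^{-m},\qquad J_m=2^{m^3},\qquad\Lambda_m=\kappa^{m-m_0+N},\qquad S_m=\tfrac1{10}\sqrt{\Lambda_{m-1}}\,X_{m-1}.
\]
For $m\geq m_0$ we have $\kappa^N\leq\Lambda_m\leq\kappa^m$. From now on, asymptotic notation refers to $m\to\infty$. The implied bounds may depend on $N$, $\alpha$ and $\kappa$, but not on $m_0$ or on the position of a step within its stage. Thus every $o(1)$ term is small in all stages once $m_0$ is large, which we assume throughout.

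Define the target points $V_m$ and the directions $u_m,v_m$ by
\begin{gather*}
V_m=X_m\Big(e_m+\frac1{2\rho}e_{m-1}-\eps_me_{m+1}+\frac{1-\eps_m}{\tau}e_t\Big)+S_me_s,\\
u_m=(1-\eps_{m+1})e_m-\tau e_t,\qquad v_m=-e_{m+1}-\eps_{m+1}\sum_{i\in\ZZ/N\ZZ}e_i .
\end{gather*}
Both directions separate $V_m$ from the origin and from all the other targets.

\begin{lem}\label{lem:expose}
Let $m,l\geq m_0$ and $w\in\{u_m,v_m\}$. Then $\ip w{V_m}\geq0.45\,\eps_mX_m$. Moreover, $\ip w{V_l}\leq0.05\,\eps_mX_m$ if $l<m$, and $\ip w{V_l}\leq0$ if $l>m$.
\end{lem}
\begin{proof}
The cyclic entries of $V_l$ lie in $[-\eps_lX_l,X_l]$, and their sum $(1+\frac1{2\rho}-\eps_l)X_l$ lies in $[X_l,1.1X_l]$. For both choices of $w$ this gives $\ip w{V_l}\leq(\eps_l-\eps_{m+1})X_l$. This bound is nonpositive for $l>m$, and at most $(2/\rho)\eps_mX_m$ for $l<m$. Finally, $\ip{u_m}{V_m}=\frac12\eps_mX_m$ and $\ip{v_m}{V_m}\geq(\eps_m-1.1\eps_{m+1})X_m$.
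\end{proof}

\paragraph{The sequence}
We run the recursion \eqref{eq:step} with prescribed vectors in place of the gradients, starting from $x_0=V_{m_0}$ and unit weights. The point reached at the end of stage $m$ is denoted by $Q_m$. Stage $m_0$ is a single step with the vector $G_{m_0}=\Lambda_{m_0}u_{m_0}$. Each stage $m>m_0$ has two parts.
\begin{itemize}
\item \emph{Drift.} Let $b$ be the weight vector at the start of the stage and let $d_m=V_m-Q_{m-1}$. Take $J_m$ steps with the constant vector $G_m=-J_m^{-1}\diag(b)\,d_m$. Call the resulting point $P_m$.
\item \emph{Bounce.} Let $K$ be the largest integer such that $m^{-1}3^{-m(K-1)}\geq3^mX_m/J_m$. Set
\[
\lambda_j=m^{-1}3^{-m(K-1-j)}\quad(0\leq j<K),\qquad\lambda_K=1 .
\]
Let $w_0,\dots,w_K$ alternate between $u_m$ and $v_m$, ending with $w_K=u_m$. Starting from $z_0=P_m$, go from $z_j$ to $z_{j+1}$ with the vector $G_m+\Lambda_m\lambda_jw_j$, for $j=0,\dots,K$. Then $Q_m=z_{K+1}$.
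\end{itemize}
We omit the dependence of $K,\lambda_j,w_j,z_j$ on $m$. The definition of $K$ gives
\begin{equation}\label{eq:K}
2\leq K=O(m^2),\qquad3^mX_m/J_m\leq\lambda_0<9^mX_m/J_m .
\end{equation}
The last step of a stage is called its \emph{kick}. The \emph{points} of a stage, of a drift or of a bounce are those from which its steps start. In particular, $P_m$ is a point of bounce $m$, and $Q_m$ is a point of drift $m+1$.

\begin{lem}\label{lem:state}
For every $m\geq m_0$, we have $Q_m=V_m-\xi e_m+\xi'e_t+o(1)$ with $\xi,\xi'\in[0.9,1]$. The weights at the end of stage $m$ satisfy
\begin{equation}\label{eq:b}
\frac{b[m]}{\Lambda_m},\ \frac{b[t]}{\tau\Lambda_m}\in[\tfrac12,2],\qquad b[s]\in[1,2],\qquad\Lambda_{m-2N}\leq b[m-j]\leq2\Lambda_{m-j}\quad(0\leq j<N).
\end{equation}
For $m>m_0$, each step of drift $m$ equals $(d_m+o(1))/J_m$, we have $z_j=V_m+o(1)$ for $0\leq j\leq K$, and all weights except $b[s]$ are $\Theta(\Lambda_m)$ throughout stage $m$.
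\end{lem}
\begin{proof}
The case $m=m_0$ follows directly from \eqref{eq:step}. Let $m>m_0$ and proceed by induction. The estimates within stage $m$ use only \eqref{eq:b} at $m-1$ and $\|Q_{m-1}-V_{m-1}\|\leq2$, so their constants do not deteriorate along the induction. We have
\begin{equation}\label{eq:d}
d_m=X_me_m-\frac{X_{m-1}}2e_{m-1}-\frac{X_{m-2}}2e_{m-2}+\frac{X_m-X_{m-1}}\tau e_t+(S_m-S_{m-1})e_s+O(\eps_mX_m).
\end{equation}
Thus $\|d_m\|=2^{O(m)}$, and all entries of $d_m$ except $d_m[s]$ are $O(X_m)$. The $j$-th drift step moves coordinate $i$ by
\[
\frac{d_m[i]}{J_m}\Big(1+\frac{j\,d_m[i]^2}{J_m^2}\Big)^{-1/2}=\frac{d_m[i]+O(\|d_m\|^3/J_m)}{J_m}=\frac{d_m[i]+o(1)}{J_m}.
\]
So $P_m=V_m+o(1)$. The whole drift multiplies $b[i]$ by $(1+d_m[i]^2/J_m)^{1/2}=1+O(m^{-2})$.

For $j<K$, entry $i$ of the $j$-th bounce vector is $O(\lambda_j+\|d_m\|/J_m)\,b[i]$. Since $\sum_{j<K}\lambda_j=O(1/m)$, these steps together move the point by $O(1/m)$ and multiply each weight by $1+O(m^{-2})$.

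The vector of the kick has entry $(1+o(1))\Lambda_m$ at $m$ and entry $-(1+o(1))\tau\Lambda_m$ at $t$. Just before the kick, the corresponding weights are at most $3\Lambda_m/\kappa$ and $3\tau\Lambda_m/\kappa$. Hence these two coordinates move by amounts in $[0.9,1]$, and their new weights are within ten percent of $\Lambda_m$ and $\tau\Lambda_m$. Every other coordinate $i$ moves by at most $|d_m[i]|/J_m$, and its weight is multiplied by $1+O(m^{-2})$.

It follows that, apart from the changes of $b[l]$ and $b[t]$ in the kick of each stage $l$, every weight has been multiplied in total by at most $\prod_{l>m_0}(1+O(l^{-2}))\leq3/2$. This proves \eqref{eq:b} for $t$, for $s$, and for the cyclic coordinates which have been kicked. If $m-j<m_0$, then $b[m-j]\in[1,3/2]$ and $\Lambda_{m-2N}\leq1\leq\Lambda_{m-j}$, which covers the remaining ones.
\end{proof}

We record two consequences of the lemma.
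\begin{equation}\label{eq:hull}
\begin{aligned}
&\text{Every point before stage $m$ is within distance $2$ of }\conv\{V_l:m_0\leq l<m\}.\\
&\text{Every point after drift $m+1$ is within distance $2$ of }\conv\{V_l:l>m\}.
\end{aligned}
\end{equation}
Also, the points of stage $m>m_0$ satisfy $x[s]\geq S_{m-1}-2>0$. So the sequence tends to infinity.

\subsection{Interpolation by a convex function}\label{sec:interp}
We build one function for each bounce, and a single function which accounts for all the vectors $G_m$.

\begin{lem}\label{lem:wall}
For each $m>m_0$ there is a nonnegative convex $C^\infty$ function $W_m$, nonincreasing in $x[s]$, with the following properties.
\begin{enumerate}[(i)]
\item At the points of bounce $m$, $\nabla W_m(z_j)=\Lambda_m\lambda_jw_j$. Moreover, $W_m(z_K)=\Omega(18^{-m}\Lambda_m)$.
\item $W_m$ vanishes at all other points of the sequence, and on the ball of radius $3^{-m}X_m$.
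\item $\|\nabla^2W_m(x)\|=O(2^{-m})\min(\|x\|,S_m)^\alpha$, uniformly in $x$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: the positions during the bounce.} The supports of $u_m$ and $v_m$ meet only at coordinate $m$, where the entries have opposite signs. By Lemma \ref{lem:state}, each weight matrix $B=\diag(b)$ of stage $m$ therefore satisfies
\[
\Lambda_m\ip{u_m}{B^{-1}v_m}=-\Theta(\eps_m),\qquad\Lambda_m\ip w{B^{-1}w}=\Theta(1)\quad\text{for }w\in\{u_m,v_m\}.
\]
Let $1\leq j\leq K$, and let $B$ be the matrix used in the step from $z_{j-1}$ to $z_j$. Outside coordinate $s$, the vector $z_j-P_m$ equals $-\Lambda_m\lambda_{j-1}B^{-1}w_{j-1}$ up to an error
\[
O\Big(\sum_{i<j-1}\lambda_i+KX_m/J_m\Big)=O(m^23^{-m}\lambda_{j-1})=o(\eps_m\lambda_{j-1}),
\]
by \eqref{eq:K}. Since $u_m[s]=v_m[s]=0$, we obtain
\begin{equation}\label{eq:levels}
\ell_j:=\ip{w_j}{z_j-P_m}=\Theta(\eps_m\lambda_{j-1}),\qquad\ip{w_{j-1}}{z_j-P_m}=-\Theta(\lambda_{j-1}).
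\end{equation}
In particular $\ell_{j+1}\geq2\ell_j>0$ for $1\leq j<K$. Set $\ell_0=0$ and $\mu=\eps_mX_m/(3J_m)$. By \eqref{eq:K}, $\mu=o(\lambda_0)$ and $\lambda_0/\mu\leq3\cdot18^m$.

\emph{Step 2: two ridge functions.} We choose convex $C^\infty$ functions $\phi_0,\phi_1\colon\RR\to[0,\infty)$. The function $\phi_0$ vanishes on $(-\infty,-\mu]$ and satisfies $\phi_0'(\ell_j)=\Lambda_m\lambda_j$ for even $j\leq K$. The function $\phi_1$ vanishes on $(-\infty,0]$ and satisfies $\phi_1'(\ell_j)=\Lambda_m\lambda_j$ for odd $j\leq K$. The prescribed derivatives increase with the nodes. We join them by rescaled copies of a fixed smooth nondecreasing step which is flat at both ends, and keep the derivative constant after the last node.

The interval ending at $\ell_0$ has length $\mu$. For $j\geq1$, the interval ending at $\ell_j$ has length at least $\ell_j/2$, and $\lambda_j/\ell_j=O(6^m)$. Hence $\phi_0''$ and $\phi_1''$ are $O(18^m\Lambda_m)$. Define
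\[
f(x)=\phi_0(\ip{w_0}{x-P_m})+\phi_1(\ip{w_1}{x-P_m}),\qquad\psi(x)=\max_{w\in\{u_m,v_m\}}\ip w{x-P_m}.
\]
Then $f$ is convex, $O(\Lambda_m)$-Lipschitz and independent of $x[s]$. Its Hessian is bounded by some $H=O(18^m\Lambda_m)$, and $f=0$ on $\{\psi\leq-\mu\}$. By \eqref{eq:levels}, and by the definition of $\phi_1$ when $j=0$, only the term in direction $w_j$ is active at $z_j$. Thus $\nabla f(z_j)=\Lambda_m\lambda_jw_j$. Since $f\geq0$, we also have $f(z_K)\geq\|\nabla f(z_K)\|^2/(2H)=\Omega(18^{-m}\Lambda_m)$.

\emph{Step 3: the other points.} We bound $\psi$ in three cases.
\begin{enumerate}[(a)]
\item If $x$ is within distance $3^{-m}X_m$ of $\conv(\{0\}\cup\{V_l:l\neq m\})$, then $\psi(x)\leq-\eps_mX_m/3$ by Lemma \ref{lem:expose}. By \eqref{eq:hull}, this covers the points before stage $m$ and after drift $m+1$. It also covers the ball in (ii).
\item Let $x$ be the point of drift $m$ which is $j\geq1$ steps before $P_m$. Then $x-P_m=-(j/J_m)(V_m-V_{m-1}+O(1))$, and Lemma \ref{lem:expose} gives $\psi(x)\leq-j\mu$.
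\item Lemma \ref{lem:state} gives $\ip{u_m}{Q_m-P_m}\leq-1$. By \eqref{eq:levels}, $\ip{v_m}{z_K-P_m}=-\Theta(1/m)$. The kick changes this quantity by $O(\eps_m)$, because $v_m[m]=-\eps_{m+1}$, $v_m[t]=v_m[s]=0$, and the other cyclic coordinates move by $O(X_m/J_m)$. Thus $\psi(Q_m)\leq-\mu$. Each step of drift $m+1$ is a positive multiple of $V_{m+1}-V_m+O(1)$, so it decreases $\psi$ by Lemma \ref{lem:expose}. Hence $\psi\leq-\mu$ at all points of drift $m+1$.
\end{enumerate}
So $f$ vanishes at every point of the sequence outside bounce $m$.

\emph{Step 4: removing the large curvature near the origin.} Fix a convex nonincreasing $C^\infty$ function $h\colon\RR\to[0,\infty)$ which vanishes exactly on $[1/2,\infty)$ and has bounded first and second derivatives. Put
\[
r(x)=3^{-m}X_m\,h(x[s]/S_m),\qquad W_m=f^r .
\]
Since $S_m=\Omega(X_m)$, we have $\|\nabla r\|=o(1)$ and $\|\nabla^2r\|=O(1/X_m)$. By Lemma \ref{lem:smooth}, $W_m$ is convex and $C^\infty$. It is nonincreasing in $x[s]$, because $r$ is, $f$ does not depend on $x[s]$, and the average is nondecreasing in the radius.

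On $\{x[s]>S_m/2\}$ we have $W_m=f$. This set contains the points of bounce $m$, which proves (i). Now consider a point $x$ as in (ii) with $x[s]\leq S_m/2$. It falls under case (a), or under case (b) with $j\geq J_m/3$. In both cases $\psi(x)\leq-\eps_mX_m/9$. Also $x[s]\geq-S_m$, so $r(x)=O(3^{-m}X_m)=o(\eps_mX_m)$. Thus $f$ vanishes on the ball of radius $r(x)$ around $x$, and (ii) follows.

By Lemma \ref{lem:smooth} (ii), $\|\nabla^2W_m\|=O(18^m\Lambda_m)$ everywhere. Using $\Lambda_m\leq\kappa^m$ and \eqref{eq:kappa},
\[
\frac{18^m\Lambda_m}{S_m^\alpha}=O\big(18^m\Lambda_m^{1-\alpha/2}\rho^{-\alpha m}\big)=O\bigg(\Big(\frac{18\kappa}{(\rho\sqrt\kappa)^\alpha}\Big)^m\bigg)=O(2^{-m}).
\]
This proves (iii) when $\|x\|\geq S_m/4$. If $\|x\|<S_m/4$, then $r(x)=\Omega(3^{-m}X_m)$. Since $N\geq3$, we have $\rho\geq10^{-3}\kappa$. Lemma \ref{lem:smooth} (i) and \eqref{eq:kappa} then give
\[
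\|\nabla^2W_m(x)\|=O(3^m\Lambda_m/X_m)=O(3000^m)=O\big(2^{-m}(3^{-m}X_m)^\alpha\big).
\]
The Hessian vanishes for $\|x\|<3^{-m}X_m$, so (iii) holds in this case too.
\end{proof}

Next we show that $G_m$ separates $V_m$ from the origin and from all later targets.

\begin{lem}\label{lem:q}
For each $m\geq m_0$ we can write $G_m=\sigma_mq_m$, with $\sigma_m\geq2^{-m^3}$ and
\[
q_m[t]=-1,\qquad\|q_m+e_t\|\leq\tfrac1{100},\qquad\ip{q_m}{V_m}=\Omega(\eps_mX_m),\qquad\ip{q_m}{V_l}\leq0\quad(l>m).
\]
Moreover, $\sigma_{m_0}=\kappa^{2N}$ and $\sigma_m\leq2^{-m^3+O(m)}$ for $m>m_0$.
\end{lem}
\begin{proof}
For $m=m_0$, take $q_m=u_m/\tau$ and use Lemma \ref{lem:expose}. For $m>m_0$, let $p=J_mG_m$ and $Y=\Lambda_{m-1}X_{m-1}$. From \eqref{eq:d}, from \eqref{eq:b} at $m-1$, and from $\rho^2=10^{-6}\kappa^{N-1}$, we get
\begin{gather*}
\tfrac14-o(1)\leq\frac{p[m-1]}Y\leq1+o(1),\qquad0\leq\frac{p[m-2]}Y\leq\frac{1+o(1)}{\kappa\rho},\qquad-\frac{3\cdot10^{-6}}\rho\leq\frac{p[m]}Y\leq0,\\
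-2\rho\leq\frac{p[t]}Y\leq-\frac\rho3,\qquad-2S_m\leq p[s]\leq-\frac{S_m}2 .
\end{gather*}
All remaining entries are $o(Y)$. Set $q_m=p/|p[t]|$ and $\sigma_m=|p[t]|/J_m$. The bounds on $\sigma_m$ follow. Since $S_m\leq Y/10$, we also have $\|q_m+e_t\|\leq6/\rho\leq1/100$.

We have $S_m^2=YX_{m-1}/100$. Adding the contributions of the coordinates $m-1$, $s$, $m$, $t$ and $m+1$ gives
\[
\ip p{V_m}\geq\Big(\frac18-\frac1{50}-3\cdot10^{-6}-\frac{2\rho^2}\tau-o(1)\Big)YX_{m-1}\geq\frac{YX_{m-1}}{10}.
\]
Hence $\ip{q_m}{V_m}=\Omega(X_m)$, which is more than we need.

Now let $l>m$. The contribution of coordinate $s$ to $\ip p{V_l}$ is at most
\[
-\frac{S_mS_l}2=-2Z,\qquad\text{where }Z=\frac{\kappa^{(l-m)/2}}{400\rho}\,YX_l .
\]
Coordinate $t$ contributes a negative amount. The cyclic entries of $V_l$ lie in $[-\eps_lX_l,X_l]$, so the cyclic coordinates other than $m-1$ contribute at most $2YX_l/(\kappa\rho)\leq Z$ in total. Coordinate $m-1$ contributes at most $(1+o(1))YX_l$, and its contribution is positive only if $l\equiv m-1$ or $l\equiv m$ modulo $N$. In that case $l-m\geq N-1$, so $Z\geq2.5\,YX_l$. In all cases $\ip p{V_l}\leq0$.
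\end{proof}

\begin{lem}\label{lem:drift}
There is a nonnegative convex $C^\infty$ function $D$, nonincreasing in $x[s]$, such that $\nabla D=G_m$ at every point of stage $m$, for all $m\geq m_0$. It vanishes on the ball of radius $3^{-m_0}X_{m_0}$, and $\|\nabla^2D\|$ is bounded independently of $m_0$.
\end{lem}
\begin{proof}
Define
\[
a_m(x)=\tfrac12+\ip{q_m}{x-V_m},\qquad f(x)=\max\Big(0,\ \sup_{m\geq m_0}\sigma_ma_m(x)\Big).
\]
By Lemma \ref{lem:q}, $a_m\leq-\Omega(\eps_mX_m)$ at the origin and at each $V_l$ with $l>m$. Hence $f$ vanishes on the ball of radius $2\cdot3^{-m_0}X_{m_0}$, and it is finite, convex and $2\kappa^{2N}$-Lipschitz. It is nonincreasing in $x[s]$, since $G_m[s]\leq0$ for all $m$.

We claim that $a_m\geq1/3$ at the points of stage $m$, and that $a_m\leq-1/3$ at all later points. For $m=m_0$ the first assertion is clear. For $m>m_0$, the points of stage $m$ have the form $V_m-\theta d_m+o(1)$ with $\theta\in[0,1]$, and $\ip{q_m}{d_m}\leq0$ by the definition of $G_m$. This proves the first assertion. Next, Lemmas \ref{lem:state} and \ref{lem:q} give
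\[
a_m(Q_m)\leq0.5-0.9+0.01+o(1).
\]
The points of drift $m+1$ are within $o(1)$ of the segment $[Q_m,V_{m+1}]$, and the points after it are covered by \eqref{eq:hull}. This proves the second assertion.

Let $x$ be a point of stage $m$, and let $\|y-x\|\leq1/10$. Since $\|q_l\|\leq2$, the claim gives $\sigma_ma_m(y)\geq2^{-m^3}/10$ and $a_l(y)<0$ for $l<m$. For $l>m$ we have $\|y-V_l\|=2^{O(l)}$, so
\[
\sigma_la_l(y)\leq2^{-l^3+O(l)}<2^{-(l-1)^3}/10\leq\sigma_ma_m(y).
\]
Thus $f=\sigma_ma_m$ on the ball of radius $1/10$ around $x$. Take $D=f^r$ with the constant radius $r=1/20$. Then $\nabla D(x)=\sigma_mq_m=G_m$, and the other properties follow from those of $f$ and Lemma \ref{lem:smooth} (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Let
\[
F=D+\sum_{m>m_0}W_m .
\]
The sum is locally finite by Lemma \ref{lem:wall} (ii). So $F$ is convex, nonnegative and $C^\infty$, and it vanishes on the unit ball. Lemma \ref{lem:drift} and \eqref{eq:kappa} give $\|\nabla^2D(x)\|=O(2^{-m_0})\|x\|^\alpha$. With Lemma \ref{lem:wall} (iii), we get $\|\nabla^2F(x)\|=O(2^{-m_0})\|x\|^\alpha$. This is at most $c\|x\|^\alpha$ when $m_0$ is large.

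Since $W_m\geq0$, its gradient is zero wherever it vanishes. Lemmas \ref{lem:wall} and \ref{lem:drift} therefore show that $\nabla F$ equals the prescribed vector at every point of the sequence of Section \ref{sec:seq}. By induction, this sequence is the AdaGrad sequence of $F$ started at $x_0$, and we have seen that it tends to infinity. At the point from which the kick of stage $m$ starts, the value of $F$ is $\Omega(18^{-m}\Lambda_m)$. This tends to infinity with $m$, because $\kappa>18$. Remark \ref{rmk:scale} gives the result for all $\eta$ and $\delta$.
\end{proof}

\section{Discussion and future work}
Above the threshold, no choice of $\eta$ and $\delta$ based only on $n$, $\alpha$ and the growth constant can guarantee convergence, because $c$ is arbitrary in Theorem \ref{thm:main} (ii). The failure comes from the use of separate weights. With a single scalar weight $b_k$, the bound of Lemma \ref{lem:dist} becomes $\|x_k-x^*\|^2\leq\|x_0-x^*\|^2+2\log b_k$, and the argument of Section \ref{sec:conv} works for every $\alpha$.

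Our example has an unbounded set of minimizers, and this is necessary when $\alpha<1$. Indeed, a convex function with a nonempty bounded set of minimizers grows at least linearly. Lemma \ref{lem:weights} then gives $R_k=O(R_k^\alpha\log R_k)$, so the iterates are bounded, and hence converge, in any dimension. In particular, the coercive example of \cite{BL} does not belong to $\mathcal F_{n,\alpha}$ for any $\alpha<1$.

Several questions remain. We do not know the exact position of $\alpha_n$ in $[2/(n-1),2/(n-2)]$, and our construction does not cover dimensions $2$, $3$ and $4$. The function and the starting point are chosen for the given parameters, and we do not claim that divergence persists under perturbation. Finally, the values $F(x_k)$ in our example are unbounded, but they tend to zero along the drifts. The example therefore does not rule out guarantees on the best value found.

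\subsection{On the location of the limit for Lipschitz gradients}
When $\nabla F$ is $L$-Lipschitz, the iterates converge by \cite{TP}, and one may ask how far away the limit is. Take $\eta=\delta=1$, fix $x_0$, and suppose that $0$ is a minimizer. Then $F(x_0)-F(0)\leq L\|x_0\|^2/2$, and Lemmas \ref{lem:weights} and \ref{lem:dist} give
\[
\sup_k\|x_k\|=O\big(L^{(n-1)/2}\log^{n/2}L\big)\qquad\text{as }L\to\infty .
\]
Truncating our example shows that this exponent cannot be lowered by more than $1/2$.

\begin{cor}
Let $n\geq5$, $0<\gamma<(n-2)/2$ and $\eta=\delta=1$. There is $x_0\in\RR^n$ such that, for every sufficiently large $L$, some convex $C^\infty$ function with $L$-Lipschitz gradient is minimized at $0$ and its AdaGrad sequence from $x_0$ satisfies $\|\lim_kx_k\|\geq L^\gamma$.
\end{cor}
\begin{proof}
Apply the construction with $2/N<\alpha<\min(1,1/\gamma)$, and let $F_M=D+\sum_{m_0<m\leq M}W_m$. The sequence $2^{-m}S_m^\alpha$ increases geometrically. By Lemmas \ref{lem:wall} and \ref{lem:drift}, for large $M$ we have $\|\nabla^2F_M\|=O(1+2^{-M}S_M^\alpha)\leq S_M^\alpha$. The AdaGrad sequences of $F_M$ and $F$ agree up to $Q_M$. Since $F_M$ is nonincreasing in $x[s]$, this coordinate never decreases along the run. Its limit is therefore at least $S_M-2$. Take the largest $M$ with $S_M^\alpha\leq L$. Then $S_M\geq L^{1/\alpha}/(\rho\sqrt\kappa)$, which exceeds $L^\gamma+2$ for large $L$.
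\end{proof}

\end{document}
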